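\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ch}{\mathcal{T}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}
\allowdisplaybreaks

\title{Multiplicative Instrumental Variables for Nonignorable Dropout:\\
Nearly Root-$n$ Inference at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single outcome missing not-at-random, a multiplicative instrumental variable (IV) gives identification with no model for the outcome. Applying that solution wave by wave in a longitudinal study gives a variance exponential in the number of waves $T$. We show that this cost can be avoided. Suppose that one baseline instrument multiplies the dropout hazard by an unknown factor, while a hidden process drives the hazard and the outcome trajectory in an arbitrary way. Then $T+1$ instrument levels are necessary and sufficient to identify the law of the trajectory, and a continuous instrument identifies it under dependent censoring in continuous time. Under positivity, the minimax error is of order $n^{-1/2}$ for bounded $T$. For growing or infinite $T$ it is $n^{-1/2}\rho^{(1+o(1))\min\{T,\,\log n/(2\log\log n)\}}$, where $\rho=(\sqrt r+1)/(\sqrt r-1)$ and $r$ is the largest hazard ratio that the instrument induces. The error is therefore $n^{-1/2+o(1)}$ uniformly in $T$. An explicit estimator with a second-order remainder attains this rate and yields valid Wald intervals. We also treat a binary instrument assigned at each wave, with unknown wave-specific effects. If $T=n^{\epsilon}$ with $0<\epsilon\le1/2$, no estimator is uniformly consistent under fair coin tosses, whereas giving each subject a coin of random bias attains the rate above, which no adaptive design can improve.
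\end{abstract}

\section{Introduction}

Longitudinal studies lose participants, often for reasons related to the outcomes that go unrecorded. The data are then missing not-at-random or, in the language of survival analysis, dependently censored. Without further assumptions the outcome distribution is not identified \citep{tsiatis1975}, and the worst-case bounds on a final prevalence are as wide as the dropout rate \citep{manski2003}.

Most remedies restrict how the outcome is related to dropout. \citet{diggle1994} use a parametric joint model, and \citet{scharfstein1999} fix the selection bias and vary it in a sensitivity analysis. \citet{heckman1989} and \citet{abbring2003} obtain identification from covariates by placing structure on both the failure time and the censoring time. Recently, \citet{tedesco2026} showed that one covariate excluded from the failure time suffices when the copula of the two times is Archimedean. \citet{ying2022} relies instead on proxies of the hidden factors that satisfy completeness conditions. For a single outcome, instruments for nonresponse were studied by \citet{heckman1979}, \citet{tchetgen2017} and \citet{sun2018}. Building on \citet{liu2025} and \citet{lee2025}, \citet{zhang2025} showed that no outcome model is needed if the instrument and the hidden factors act multiplicatively on the probability of nonresponse. They observed that a polytomous or continuous instrument over-identifies this multiplicative IV (MIV) model, and they left longitudinal data open.

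The evident longitudinal extension is to randomize a new instrument at each wave and to multiply one-wave weights, as \citet{michael2024} do for time-varying treatments. The variance of such a product is exponential in the number of waves $T$, even if total attrition is small. It is thus unclear whether an instrument can replace an outcome model in any but the shortest studies.

In this paper we show that it can, with almost no loss in the rate of convergence. As an example, let each member of an HIV cohort be assigned at random to one field worker, or to one incentive level, for the whole study. We assume that the assignment multiplies the hazard of dropout by an unknown factor. The rest of the hazard may depend in any way on a hidden process, including current and future HIV status. The instrument levels that are redundant in a one-wave survey turn out to be exactly what the later waves require. With a sufficiently rich instrument, the minimax error for a bounded functional of the trajectory is
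\begin{equation}\label{eq:rate}
n^{-1/2}\,\rho^{(1+o(1))\min(T,\ell_n)},\qquad
\rho=\frac{\sqrt r+1}{\sqrt r-1},\qquad \ell_n=\frac{\log n}{2\log\log n},
\end{equation}
when $T\to\infty$ or time is continuous. Here $r$ is the ratio of the largest to the smallest hazard that the instrument can induce. Each of the first $\ell_n$ waves costs a factor $\rho$, and to first order in the exponent the later waves cost nothing.

We make three contributions. First, we find the exact number of instrument levels needed for identification. With fewer levels we give bounds whose width is observable and shrinks factorially. Second, we prove \eqref{eq:rate}, using an estimator that allows baseline covariates and nonparametric nuisance estimates and that supports confidence intervals. Third, we solve the design problem for a binary instrument that can be reassigned at each wave. Independent fair randomization makes uniformly consistent estimation impossible in long studies, and a simple dependent randomization is rate optimal.

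Our method extrapolates to a hypothetical instrument level at which nobody drops out, and several ingredients are known. Recovering hazard ratios from the earliest exits goes back to \citet{elbers1982}. Polynomial and analytic extrapolation appear in selection models in \citet{brinch2017} and \citet{arellano2017}, where the functional form is assumed of the dependence between outcome and selection. Here it follows from the dropout mechanism. Noisy extrapolation of analytic and entire functions is studied by \citet{demanet2019} and \citet{batenkov2019}, and our lower bounds use Chebyshev polynomials in the spirit of \citet{wu2019}. \citet{cortez2022} extrapolate in a Bernoulli assignment probability in network experiments. Signed product weights and extrapolation to zero noise are also the two schemes of \citet{temme2017} for quantum error mitigation. A difficulty specific to our problem is that the variable in which one must extrapolate is itself unknown. To our knowledge, neither \eqref{eq:rate} nor the design results have appeared before.

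Section \ref{sec:model} states the model and Section \ref{sec:id} treats identification. Section \ref{sec:est} presents the estimator and the minimax rate. Section \ref{sec:seq} treats sequential binary instruments, and Section \ref{sec:disc} discusses limitations. All proofs are in the supplementary material at the end.

\section{Multiplicative Dropout Model}\label{sec:model}
\subsection{Notations and Assumptions}

A study with $T$ waves has follow-up times $\TT=\{1/T,2/T,\dots,1\}$. Continuous follow-up, written $T=\infty$, has $\TT=(0,1]$. Let $X$ be baseline covariates, $Z$ a baseline instrument of any type, and $Y$ the full outcome trajectory. Let $C\in\TT\cup\{\infty\}$ be the first time at which anything is missing, and let $R=\One{C=\infty}$. We observe $n$ independent copies of $O$, which consists of $(X,Z,C)$ and the recorded part of $Y$. All of $Y$ is recorded when $R=1$. The target is
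\[
\psi=\EE\{h(Y)\},\qquad 0\le h\le1 .
\]
As $h$ varies, these means determine the law of $Y$. Let $U$ denote hidden factors of arbitrary dimension.

\begin{assumption}[latent ignorability]\label{a:ign}
$Y$ is independent of $(Z,C)$ given $(U,X)$.
\end{assumption}

\begin{assumption}[exogenous instrument]\label{a:exo}
$Z$ is independent of $U$ given $X$.
\end{assumption}

\begin{assumption}[multiplicative hazard]\label{a:mult}
There are functions $a(Z,X)\in[1,\bar r]$ and $b_t=b_t(U,X)\ge0$ such that, given $(Z,U,X)$, the hazard of $C$ at time $t$ is $a b_t/T$ per wave, or $ab_t$ per unit time with $\int_0^1b_t\,dt<\infty$. That is, $\PP(C>t\mid Z,U,X)=S_t\{a(Z,X)\}$, where
\[
S_t(w)=\prod_{s\in\TT,\,s\le t}\Big(1-\frac{w b_s}{T}\Big)\quad(T<\infty),\qquad
S_t(w)=\exp\Big(-w\int_0^tb_s\,ds\Big)\quad(T=\infty).
\]
\end{assumption}

\begin{assumption}[positivity]\label{a:pos}
For constants $0<\lambda<\Lambda$ with $\bar r\Lambda<T$, we have $b_t\le\Lambda$ and $\EE(b_t\mid X)\ge\lambda$ for all $t\in\TT$.
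\end{assumption}

For $T=1$, Assumptions \ref{a:ign}--\ref{a:mult} give the MIV model of \citet{zhang2025}. They place no restriction on the law of $Y$ given $(U,X)$, and $U$ may contain $Y$ itself. The process $b_t$ need not be constant, smooth or Markov. The upper bound in Assumption \ref{a:pos} gives every subject a chance of completing the study, and the lower bound gives the instrument some dropout on which to act. Since nothing is assumed about what happens after $C$, intermittent missingness is covered. A right-censored failure time is covered by setting $b_t=0$ after the failure.

We write
\begin{align*}
&\mu(z,x)=\EE\{Rh(Y)\mid Z=z,X=x\}, && \pi(z,x)=\PP(R=1\mid Z=z,X=x),\\
&\psi(x)=\EE\{h(Y)\mid X=x\}, && m_x(w)=\EE\{h(Y)S_1(w)\mid X=x\}.
\end{align*}
Conditioning on $(Z,U,X)$ and applying Assumptions \ref{a:ign}--\ref{a:mult} gives
\begin{equation}\label{eq:basic}
\mu(z,x)=m_x\{a(z,x)\},\qquad \psi(x)=m_x(0).
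\end{equation}
Thus $a$ acts as a dose of dropout, and the target is the response at dose zero.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the fixed constants in the assumptions, and never on $n$ or $T$. The same holds for the threshold implicit in ``for large $n$''. In particular, $T$ may vary freely with $n$.

\section{Identification for Polytomous and Continuous IV}\label{sec:id}

Fix $x$ and levels $z_0,\dots,z_k$ at which the doses $a_j=a(z_j,x)$ are distinct. For continuous $Z$, statements hold for almost every choice of levels. Define
\[
l_j=\prod_{i\ne j}\frac{a_i}{a_i-a_j},\qquad
\underline\psi(x)=\sum_{j=0}^kl_j\,\mu(z_j,x),\qquad
\omega(x)=1-\sum_{j=0}^kl_j\,\pi(z_j,x).
\]

\begin{theorem}\label{thm:bounds}
Under Assumptions \ref{a:ign}--\ref{a:pos}, $a_i/a_j$ equals $\PP(C\le t\mid z_i,x)/\PP(C\le t\mid z_j,x)$ at $t=1/T$, or its limit as $t\downarrow0$ if $T=\infty$. Hence $\underline\psi(x)$ and $\omega(x)$ are identified. Moreover,
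\[
\underline\psi(x)\le\psi(x)\le\underline\psi(x)+\omega(x),\qquad
0\le\omega(x)\le\frac{(\bar r\Lambda)^{k+1}}{(k+1)!},
\]
and $\omega(x)=0$ if $k\ge T$.
\end{theorem}

For $k=0$ these are the worst-case bounds at one instrument level. For $k=T=1$ they reduce to the single-arm Wald ratio formula of \citet{zhang2025}. The width does not involve the outcome and can be computed without knowing $\Lambda$. For instance, take $T=\infty$ and $b_t\equiv0.2$. The dose $1$ alone leaves a width of $0.181$, the doses $\{1,2\}$ leave $0.033$, and the doses $\{1,1.5,2\}$ leave $0.003$.

\begin{corollary}\label{cor:id}
Suppose that Assumptions \ref{a:ign}--\ref{a:pos} hold.
\begin{enumerate}
\item If $T<\infty$ and the support of $a(Z,X)$ given $X$ has at least $T+1$ points, then the law of $Y$ is identified.
\item If $T=\infty$ and that support is infinite, then the law of $Y$ is identified. This remains true without Assumption \ref{a:pos}.
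\item For any instrument with a finite number $J\le T$ of doses, there are two laws in the model that have the same observed distribution and whose values of $\psi$ differ by at least $(c/J)^J$.
\end{enumerate}
\end{corollary}

By part (iii), the order $J^{-J}e^{O(J)}$ of the width in Theorem \ref{thm:bounds} cannot be improved.

\section{Estimation for General Instrumental Variables}\label{sec:est}

Identification by extrapolation often comes with very slow rates. We now show that it does not here, provided that the doses fill an interval.

\begin{assumption}[rich instrument]\label{a:rich}
There are constants $r>1$ and $\kappa\in(0,1)$ and numbers $r(x)\in[r,\bar r]$ such that $a(Z,X)\le r(X)$, and $\PP\{a(Z,X)\in I\mid X=x\}\ge\kappa|I|$ for every interval $I\subset[1,r(x)]$ of length $|I|\ge(\log n)^{-3}$.
\end{assumption}

This allows a continuous instrument, and also a polylogarithmic number of interviewers with evenly spread effects. From now on $\rho$ and $\ell_n$ are as in \eqref{eq:rate}, and
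\[
k_n=\big\lceil\ell_n\{1+(\log\log n)^{-1/2}\}\big\rceil,\qquad k=\min(T,k_n).
\]

\subsection{Early Attrition as a Dose}

The formula for $a$ in Theorem \ref{thm:bounds} uses only the very first dropouts, of whom there are few when $T$ is large. Total attrition $1-\pi$ is easy to estimate, but $\mu$ can have a nearby singularity as a function of $1-\pi$, which makes polynomial approximation slow. We use a window between these extremes. Let $\tau$ be the smallest element of $\TT$ with $\tau\ge1/\log n$, and put
\[
D=\One{C\le\tau}/\tau,\qquad v(z,x)=\EE(D\mid Z=z,X=x).
\]
Estimating $v$ costs only logarithmic factors, because $D\le\log n$. Although $v$ is not exactly proportional to $a$, this does no harm. Lemma \ref{lem:dose} shows that $\mu$ is exactly an analytic function of $v$ on a disc with radius of order $\log n$, and that this function equals $\psi(x)$ at zero.

\subsection{The Estimator and Its Remainder}

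Split the sample in half. On the training half, obtain estimates $\hat\mu\in[0,1]$, $\hat v$ and $\hat F_x$ of $\mu$, $v$ and the law $F_x$ of $Z$ given $X=x$. If the instrument is randomized, take $\hat F_x=F_x$. With $\mathbf p(u)=(1,u,\dots,u^k)^\top$ and $\hat v=\hat v(z,x)$, define
\[
\hat\Sigma_x=\int\mathbf p(\hat v)\mathbf p(\hat v)^\top d\hat F_x,\qquad
\hat g(z,x)=\mathbf p(0)^\top\hat\Sigma_x^{-1}\mathbf p(\hat v),\qquad
\hat M_x(u)=\mathbf p(u)^\top\hat\Sigma_x^{-1}\int\mathbf p(\hat v)\,\hat\mu\,d\hat F_x,
\]
using a generalized inverse if needed. The estimator $\hat\psi$ is the average, over the $N=\lceil n/2\rceil$ remaining subjects, of
\begin{equation}\label{eq:phi}
\hat\phi(O)=\hat M_X(0)+\hat g(Z,X)\big[Rh(Y)-\hat M_X(\hat v)-\hat M_X'(\hat v)\,(D-\hat v)\big].
\end{equation}
The first term is a plug-in extrapolation. The second removes its first-order bias in the manner of an influence function \citep{chernozhukov2018}. Neither $k$ nor $\tau$ depends on $r$, $\lambda$ or $\Lambda$.

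Let $e_\mu$ and $e_v$ be the $L_2(\PP)$ errors of $\hat\mu$ and $\hat v$. Let $e_F$ be the $L_2(\PP)$ norm of the total variation distance between $\hat F_X$ and $F_X$.

\begin{assumption}[nuisance estimation]\label{a:nuis}
For some $\gamma>0$, the following hold on an event $\mathcal E$ of the training sample with probability at least $1-n^{-1/2}$:
\[
\|\hat v-v\|_\infty\le(\log n)^{-3},\qquad
\kappa F_x\le\hat F_x\le F_x/\kappa,\qquad
(e_\mu+e_v)(e_v+e_F)\le n^{-1/2-\gamma}.
\]
\end{assumption}

The last condition holds when each nuisance converges polynomially faster than $n^{-1/4}$. All three are functions of the baseline variables $(Z,X)$ alone, whatever the number of waves.

\begin{theorem}\label{thm:rem}
Under Assumptions \ref{a:ign}--\ref{a:nuis}, for large $n$ and on $\mathcal E$, we have $|\hat\phi|\le Kk^7\rho^k$ and
\[
\big|\EE(\hat\phi\mid\text{training sample})-\psi\big|
\le Kk^5\rho^k\big\{(e_\mu+e_v)(e_v+e_F)+\beta_k\big\},
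\]
where $\beta_k=(K/k)^k$ if $k<T$ and $\beta_k=0$ if $k=T$. The right side is $o(n^{-1/2})$ uniformly in $T$.
\end{theorem}

\begin{corollary}\label{cor:inf}
Under Assumptions \ref{a:ign}--\ref{a:nuis} and for large $n$, the truncation of $\hat\psi$ to $[0,1]$ has mean absolute error at most $Kk^7\rho^kn^{-1/2}$. If also $\VV\{h(Y)\mid R=1,Z,X\}\ge\kappa$, and $\hat\sigma^2$ is the sample variance of \eqref{eq:phi}, then
\[
\sqrt N\,(\hat\psi-\psi)/\hat\sigma\stackrel{D}{\longrightarrow}N(0,1),
\]
uniformly in $T$ and over all laws satisfying these conditions.
\end{corollary}

\subsection{The Minimax Rate}

Our main result is that the factor $\rho^k$ is unavoidable. Fix $L\ge r-1$. Let $\mathcal P_T$ be the class of laws satisfying Assumptions \ref{a:ign}--\ref{a:pos} in which there are no covariates, $Z$ is uniform on $[0,1]$, and $a$ is an unknown $L$-Lipschitz function with range $[1,r]$. The trajectory is unrestricted. In particular, $h(Y)$ may be a binary outcome that is recorded only on completion.

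\begin{theorem}\label{thm:minimax}
The following hold for large $n$ and all $\bar r\Lambda<T\le\infty$.
\begin{enumerate}
\item Fix any law of $Z$ and any $a(Z)\in[1,r]$, both known. Over the laws satisfying Assumptions \ref{a:ign}--\ref{a:pos}, every estimator has worst-case mean absolute error at least $cn^{-1/2}\rho^{\min(T,\ell_n)}$. The same bound holds for the worst-case expected length of a uniformly valid $95\%$ confidence interval.
\item The minimax error over $\mathcal P_T$ satisfies
\[
c\,n^{-1/2}\rho^{\min(T,\ell_n)}\le\inf_{\tilde\psi}\sup_{\mathcal P_T}\EE|\tilde\psi-\psi|\le K\,n^{-1/2}k^7\rho^k .
\]
It is therefore of order $n^{-1/2}$ if and only if $T$ is bounded, and it equals \eqref{eq:rate} if $T\to\infty$ or $T=\infty$.
\end{enumerate}
\end{theorem}

By Corollary \ref{cor:inf}, the same rate holds for every larger class, with or without covariates, on which Assumptions \ref{a:ign}--\ref{a:nuis} hold uniformly. By part (i), knowing the hazard ratios would not improve it, nor would any other distribution of doses in $[1,r]$.

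\section{Extension to Sequential Binary Instruments}\label{sec:seq}

Assumption \ref{a:mult} takes the effect of the instrument to be constant in time, and Corollary \ref{cor:id} requires many levels. Both requirements can be dropped if the investigator assigns a binary instrument $Z_t$ at each wave, for example one of two interviewers. We assume the MIV model at each wave separately, and absorb $X$ and $Y$ into $U$. A \emph{design} is any rule that assigns the $Z_t$ using external randomization and the data recorded so far on all subjects.

\begin{assumption}[wave-specific multiplicative hazard]\label{a:seq}
The outcome $Y$ is a function of $U$. Given $U$, $Z_t$ and the past, a subject still in the study drops out at $t\in\TT$ with probability $r_t^{Z_t}b_t(U)/T$. The $r_t$ are unknown numbers in $[r,\bar r]$, where $r>1$. Assumption \ref{a:pos} holds and $T<\infty$.
\end{assumption}

In the \emph{fair-coin design}, the $Z_t$ are independent Bernoulli$(1/2)$ variables. This design identifies $\psi$. Indeed, $r_t=p_{t1}/p_{t0}$, where $p_{tz}=\PP(C=t,Z_t=z)$. The weight $W_t=2\{r_t(1-Z_t)-Z_t\}/(r_t-1)$ satisfies $\EE W_t=1$ and $\EE(W_tr_t^{Z_t})=0$, so that
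\[
\psi=\EE\Big\{Rh(Y)\prod_{t\in\TT}W_t\Big\}.
\]
This is the product formula mentioned in the introduction.

We propose the following \emph{random-coin design}. Let $r_*=r-1/\log n$.
\begin{enumerate}
\item Assign half of the subjects by fair coins. Among them, let $N_{tz}$ count those with $C=t$ and $Z_t=z$. Let $\hat r_t$ be $N_{t1}/N_{t0}$ truncated to $[r_*,2\bar r]$, with $\hat r_t=2\bar r$ if $N_{t0}=0$.
\item For each of the other $N$ subjects, draw $\Theta$ once, uniformly on $[1,r_*]$. Given $\Theta$, assign the $Z_t$ independently with $\PP(Z_t=1)=(\Theta-1)/(\hat r_t-1)$.
\item Let $g$ be the polynomial of degree at most $k_n$ with $\EE\{g(\Theta)p(\Theta)\}=p(0)$ for all polynomials $p$ of degree at most $k_n$. Estimate $\psi$ by the average of $g(\Theta)Rh(Y)$ over these $N$ subjects.
\end{enumerate}
The first half only has to run one wave ahead of the second. The design turns a binary instrument into a continuous one, because $\Theta$ multiplies the hazard by approximately $\Theta$ at every wave.

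\begin{theorem}\label{thm:seq}
Consider the worst-case mean absolute error over the laws satisfying Assumption \ref{a:seq}, for large $n$.
\begin{enumerate}
\item The random-coin design and its estimator have error at most $Kk_n^2\rho^{k_n}(n^{-1/2}+T\log n/n)$.
\item If $T\ge(\log n)^3$, every design and estimator have error at least $cn^{-1/2}\rho^{\ell_n}$.
\item Under the fair-coin design, every estimator has error at least $n^{-1/(1+q)-o(1)}$ if $T\ge(\log n)^q$ for a fixed $q\ge1$. Its error is bounded away from zero if $T\ge n^\epsilon$ for a fixed $\epsilon>0$.
\end{enumerate}
The lower bounds hold even if it is known that $r_t=r$ and that $b_t(U)$ does not vary with $t$.
\end{theorem}

For $(\log n)^3\le T\le\sqrt n$, the optimal error over all designs is thus $n^{-1/2}\rho^{(1+o(1))\ell_n}$, and the random coin attains it. Part (iii) shows that no choice of estimator repairs the fair coin. Independent tosses average out, so nearly all subjects receive nearly the same cumulative dose.

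\section{Discussion}\label{sec:disc}

A multiplicative instrument can replace an outcome model for nonignorable dropout over any number of waves. The price, relative to the parametric rate, grows more slowly than every power of $n$. For study design, the results favor retention efforts that differ between subjects and persist over time.

There are several limitations. The multiplicative model is a substantive assumption, and extrapolation can amplify departures from it. We do not allow time-varying covariates to modify the effect of the instrument, and Section \ref{sec:seq} does not allow baseline covariates to do so. The rates use the bound on the hidden hazard. For unbounded frailties we prove only identification in continuous time, and the optimal rate is open. Finally, the rates are asymptotic and we report no simulations. The base $\rho$ is $3$ for $r=4$ and about $5.8$ for $r=2$, so $\rho^k$ can be large at realistic sample sizes. In that case a small degree, together with the observable width $\omega$ of Theorem \ref{thm:bounds}, may be the more useful summary.

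\begin{thebibliography}{99}

\bibitem[Abbring and van den Berg(2003)]{abbring2003}
J.~H. Abbring and G.~J. van den Berg. The identifiability of the mixed proportional hazards competing risks model. \emph{Journal of the Royal Statistical Society B}, 65:701--710, 2003.

\bibitem[Arellano and Bonhomme(2017)]{arellano2017}
M.~Arellano and S.~Bonhomme. Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica}, 85:1--28, 2017.

\bibitem[Batenkov et~al.(2019)]{batenkov2019}
D.~Batenkov, L.~Demanet, and H.~N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems}, 35:015011, 2019.

\bibitem[Brinch et~al.(2017)]{brinch2017}
C.~N. Brinch, M.~Mogstad, and M.~Wiswall. Beyond LATE with a discrete instrument. \emph{Journal of Political Economy}, 125:985--1039, 2017.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

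\bibitem[Cortez et~al.(2022)]{cortez2022}
M.~Cortez, M.~Eichhorn, and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.

\bibitem[Demanet and Townsend(2019)]{demanet2019}
L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics}, 19:297--331, 2019.

\bibitem[Diggle and Kenward(1994)]{diggle1994}
P.~Diggle and M.~G. Kenward. Informative drop-out in longitudinal data analysis. \emph{Applied Statistics}, 43:49--73, 1994.

\bibitem[Elbers and Ridder(1982)]{elbers1982}
C.~Elbers and G.~Ridder. True and spurious duration dependence: The identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 49:403--409, 1982.

\bibitem[Heckman(1979)]{heckman1979}
J.~J. Heckman. Sample selection bias as a specification error. \emph{Econometrica}, 47:153--161, 1979.

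\bibitem[Heckman and Honor\'e(1989)]{heckman1989}
J.~J. Heckman and B.~E. Honor\'e. The identifiability of the competing risks model. \emph{Biometrika}, 76:325--330, 1989.

\bibitem[Lee et~al.(2025)]{lee2025}
Y.~Lee, M.~Yu, J.~Liu, C.~Park, Y.~Zhang, J.~M. Robins, and E.~J. Tchetgen Tchetgen. Inference on nonlinear counterfactual functionals under a multiplicative IV model. arXiv:2507.15612, 2025.

\bibitem[Liu et~al.(2025)]{liu2025}
J.~Liu, C.~Park, Y.~Lee, Y.~Zhang, M.~Yu, J.~M. Robins, and E.~J. Tchetgen Tchetgen. The multiplicative instrumental variable model. arXiv:2507.09302, 2025.

\bibitem[Manski(2003)]{manski2003}
C.~F. Manski. \emph{Partial Identification of Probability Distributions}. Springer, 2003.

\bibitem[Michael et~al.(2024)]{michael2024}
H.~Michael, Y.~Cui, S.~A. Lorch, and E.~J. Tchetgen Tchetgen. Instrumental variable estimation of marginal structural mean models for time-varying treatment. \emph{Journal of the American Statistical Association}, 119:1240--1251, 2024.

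\bibitem[Rivlin(1990)]{rivlin1990}
T.~J. Rivlin. \emph{Chebyshev Polynomials}, second edition. Wiley, 1990.

\bibitem[Scharfstein et~al.(1999)]{scharfstein1999}
D.~O. Scharfstein, A.~Rotnitzky, and J.~M. Robins. Adjusting for nonignorable drop-out using semiparametric nonresponse models. \emph{Journal of the American Statistical Association}, 94:1096--1120, 1999.

\bibitem[Sun et~al.(2018)]{sun2018}
B.~Sun, L.~Liu, W.~Miao, K.~Wirth, J.~Robins, and E.~J. Tchetgen Tchetgen. Semiparametric estimation with data missing not at random using an instrumental variable. \emph{Statistica Sinica}, 28:1965--1983, 2018.

\bibitem[Tchetgen Tchetgen and Wirth(2017)]{tchetgen2017}
E.~J. Tchetgen Tchetgen and K.~E. Wirth. A general instrumental variable framework for regression analysis with outcome missing not at random. \emph{Biometrics}, 73:1123--1131, 2017.

\bibitem[Tedesco(2026)]{tedesco2026}
L.~Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.

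\bibitem[Temme et~al.(2017)]{temme2017}
K.~Temme, S.~Bravyi, and J.~M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Physical Review Letters}, 119:180509, 2017.

\bibitem[Tsiatis(1975)]{tsiatis1975}
A.~Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences}, 72:20--22, 1975.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wu and Yang(2019)]{wu2019}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883, 2019.

\bibitem[Ying(2022)]{ying2022}
A.~Ying. Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014, 2022.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Y.~Zhang, C.~Park, J.~Liu, Y.~Lee, M.~Yu, J.~M. Robins, and E.~J. Tchetgen Tchetgen. A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499, 2025.

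\end{thebibliography}

\appendix
\section*{Supplementary Material}

Integrals over time are taken with respect to the uniform probability on $\TT$. In discrete and continuous time alike,
\begin{equation}\label{eq:duhamel}
1-S_t(w)=w\int_{(0,t]}S_{s-}(w)\,b_s\,ds,\qquad w\in\mathbb C .
\end{equation}
Since $T$ is infinite or an integer exceeding $\bar r\Lambda$, we have $1-\bar r\Lambda/T\ge c$. Under Assumption \ref{a:pos}, every conditional completion probability is therefore at least $c$.

We use the following classical facts \citep{rivlin1990}. Let $\Ch_k$ be the Chebyshev polynomial of degree $k$, and let $\varrho(s)=(\sqrt s+1)/(\sqrt s-1)$, a decreasing function with $\varrho(r)=\rho$. If $p$ is a real polynomial of degree at most $k$ with $|p|\le1$ on $[\alpha,\beta]\subset(0,\infty)$, then
\begin{equation}\label{eq:cheb}
\max_{[\alpha,\beta]}|p'|\le\frac{2k^2}{\beta-\alpha},\qquad
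|p(0)|\le\Ch_k\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big),\qquad
\tfrac12\varrho(\beta/\alpha)^k\le\Ch_k\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big)\le\varrho(\beta/\alpha)^k .
\end{equation}
The Chebyshev polynomial of an interval $I$ is $\Ch_k$ composed with an affine map of $I$ onto $[-1,1]$. It is bounded by one on $I$, its roots lie in $I$, and its leading coefficient has modulus at most $(4/|I|)^k$.

\section{Proofs of Theorem \ref{thm:bounds} and Corollary \ref{cor:id}(i)--(ii)}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
If $T<\infty$, then $\PP(C=1/T\mid z,x)=a(z,x)\EE(b_{1/T}\mid x)/T$. If $T=\infty$, then \eqref{eq:duhamel} gives $\PP(C\le t\mid z,x)=a(z,x)\{1+O(t)\}\int_0^t\EE(b_s\mid x)\,ds$. This identifies the ratios $a_i/a_j$, which determine the $l_j$.

For $T<\infty$,
\[
(-1)^iS_1^{(i)}(w)=i!\sum_{A\subset\TT,\,|A|=i}\ \prod_{t\in A}\frac{b_t}T\prod_{t\notin A}\Big(1-\frac{wb_t}T\Big),
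\]
which vanishes for $i>T$. For $T=\infty$ the left side is $B^ie^{-wB}$, where $B=\int_0^1b_t\,dt$. In both cases it lies in $[0,\Lambda^i]$ for $w\in[0,\bar r]$. The $l_j$ are the Lagrange weights for evaluation at zero. The interpolation error formula therefore gives, for some $\zeta\in[0,\bar r]$,
\[
e(U,x):=1-\sum_jl_jS_1(a_j)=\frac{(-1)^{k+1}S_1^{(k+1)}(\zeta)}{(k+1)!}\prod_ja_j
\in\Big[0,\frac{(\bar r\Lambda)^{k+1}}{(k+1)!}\Big],
\]
and $e=0$ if $k\ge T$. By \eqref{eq:basic}, $\psi(x)-\underline\psi(x)=\EE\{h(Y)e\mid x\}$ and $\omega(x)=\EE(e\mid x)$. Since $0\le h\le1$, the claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:id}(i)--(ii)]
Part (i) is the case $k=T$. For (ii), fix $x$. If $B=0$ almost surely given $x$, then $\pi=1$ and nothing is missing. Otherwise $q(w)=1-\EE(e^{-wB}\mid x)$ is real analytic on $(0,\infty)$, with $q'>0$ and $q(0+)=0$. The function $m_x$ is also real analytic there, and $m_x(0+)=\psi(x)$. So $M=m_x\circ q^{-1}$ is real analytic on $(0,q(\infty))$, satisfies $M(0+)=\psi(x)$, and obeys $\mu(Z,x)=M\{1-\pi(Z,x)\}$.

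The support of $1-\pi(Z,x)$ is an infinite compact subset of $(0,q(\infty))$. Two laws with the same observed distribution give functions $M$ that agree on this set. By the identity theorem they agree on the intersection of their domains, and so have the same limit at zero.
\end{proof}

\section{Proofs of Theorem \ref{thm:rem} and Corollary \ref{cor:inf}}

Throughout this section $n$ is large, so that $k\le\log n/\log\log n$. Fix $x$ and put $V=\bar r\Lambda+1$.

\begin{lemma}\label{lem:dose}
We have $v(z,x)=Q\{a(z,x)\}$, where on $[0,\bar r]$ the function $Q$ is nondecreasing and $\Lambda$-Lipschitz, and $Q(w)=\bar bw\{1+O(1/\log n)\}$ for some $\bar b\in[\lambda,\Lambda]$. Moreover, there is a real polynomial $P$ of degree at most $k$ such that
\[
P(0)=\psi(x),\qquad \max_{[0,V]}(|P'|+|P''|)\le K,\qquad |\mu(z,x)-P\{v(z,x)\}|\le\beta_k .
\]
\end{lemma}

\begin{proof}
Let $Q(w)=\EE\{1-S_\tau(w)\mid x\}/\tau$, an entire function, and $\bar b=\tau^{-1}\int_{(0,\tau]}\EE(b_s\mid x)\,ds$. Then $v=Q(a)$. On $[0,\bar r]$ we have $0\le-S_\tau'\le\Lambda\tau$, so $0\le Q'\le\Lambda$. By the minimality of $\tau$, the integral of $b$ over $(0,s)$ is at most $\Lambda/\log n$ for every $s\le\tau$. Hence $|S_{s-}(w)-1|\le e^{\Lambda|w|/\log n}-1$ for complex $w$, and \eqref{eq:duhamel} gives
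\begin{equation}\label{eq:Q}
|Q(w)-\bar bw|\le\bar b|w|\big(e^{\Lambda|w|/\log n}-1\big).
\end{equation}
This proves the first statement.

Let $W=\log n/(4\Lambda)$. For $|w|\le W$, the right side of \eqref{eq:Q} is at most $0.3\,\bar b|w|$. If $|u|<\lambda W/2$, then $|Q(w)-u-\bar bw|<|\bar bw|$ on the circle $|w|=W$. By Rouch\'e's theorem, $Q(w)=u$ has exactly one root $A(u)$ in $|w|<W$, and this root is simple. So $A$ is holomorphic, is real for real $u$, and satisfies $|A(u)|\le2|u|/\lambda$. Also $A(v)=a$, because $a\le\bar r$ and $v\le\bar r\Lambda$.

Put $M=m_x\circ A$. By \eqref{eq:basic}, $\mu=M(v)$ and $M(0)=\psi(x)$. Since $|m_x(w)|\le e^{\Lambda|w|}$,
\[
|M(u)|\le e^{2\Lambda|u|/\lambda}\qquad\text{for }|u|<\lambda W/2 .
\]
Let $P$ be the Taylor polynomial of $M$ of degree $k$ at zero. As $k=o(\log n)$, Cauchy's inequality applies on all circles of radius at most $2Vk$. The radius $j$ bounds the $j$th coefficient by $(K/j)^j$ for $1\le j\le k$, which bounds $P'$ and $P''$. The radius $2Vk$ gives, for $|u|\le V$,
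\[
|M(u)-P(u)|\le e^{4V\Lambda k/\lambda}\sum_{j>k}(2k)^{-j}\le(K/k)^k .
\]
If $k=T$, then $T\le\log n$ and $\tau=1/T$. In that case $Q$ is linear and $m_x$ is a polynomial of degree at most $T$, so $M=P$.
\end{proof}

For a polynomial $p$, write $\|p\|_x^2=\int p(\hat v)^2\,d\hat F_x$.

\begin{lemma}\label{lem:norm}
On $\mathcal E$, every real polynomial $p$ of degree at most $k$ satisfies
\[
|p(\hat v)|\le Kk\|p\|_x,\qquad |p'(\hat v)|\le Kk^3\|p\|_x,\qquad |p(0)|\le Kk\rho^k\|p\|_x .
\]
Consequently $\hat\Sigma_x$ is invertible, $\int\hat g\,p(\hat v)\,d\hat F_x=p(0)$, and $|\hat g|\le Kk^2\rho^k$.
\end{lemma}

\begin{proof}
Let $I_x$ be the interval $[Q(1),Q\{r(x)\}]$ extended by $(\log n)^{-3}$ at each end. It contains the values of $\hat v$. By Lemma \ref{lem:dose}, it lies in $(0,V]$, has length at least $c$, and has endpoint ratio at least $r-K/\log n$. Let $\|p\|_\infty$ be the maximum of $|p|$ on $I_x$. As $k\le\log n$, \eqref{eq:cheb} gives
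\[
\|p'\|_\infty\le Kk^2\|p\|_\infty,\qquad |p(0)|\le K\rho^k\|p\|_\infty .
\]
It remains to show that $\|p\|_\infty\le Kk\|p\|_x$.

By the derivative bound, $|p|\ge\|p\|_\infty/2$ on an interval $I\subset I_x$ of length $c/k^2$. This length is of larger order than $(\log n)^{-3}$. So the middle third $I_0$ of $I$ lies in $[Q(1),Q\{r(x)\}]$, and $v\in I_0$ implies $\hat v\in I$. The preimage of $I_0$ under $Q$ contains a subinterval of $[1,r(x)]$ of length $|I_0|/\Lambda$. Assumptions \ref{a:rich} and \ref{a:nuis} then give $\hat F_x(\hat v\in I)\ge c/k^2$, and so $\|p\|_x^2\ge c\|p\|_\infty^2/k^2$.

In particular $\|\cdot\|_x$ is a norm, so $\hat\Sigma_x$ is invertible, and the reproducing identity follows from the definition of $\hat g$. Write $\hat g=p_g(\hat v)$. Then $\|p_g\|_x^2=p_g(0)\le Kk\rho^k\|p_g\|_x$, so $|\hat g|\le Kk\|p_g\|_x\le Kk^2\rho^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rem}]
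The function $\hat M_x(\hat v)$ is the $L_2(\hat F_x)$ projection of $\hat\mu$ onto the polynomials in $\hat v$ of degree at most $k$. Hence $\|\hat M_x\|_x\le1$. Also $D\le\min(T,\log n)\le k^2$. Lemma \ref{lem:norm} now gives $|\hat\phi|\le Kk^7\rho^k$.

Let $e_\mu(x)$, $e_v(x)$ and $e_F(x)$ be the nuisance errors conditional on $X=x$, and let $G=P-\hat M_x$. Since $G(\hat v)$ is the projection of $P(\hat v)-\hat\mu$, Lemma \ref{lem:dose} and $\hat F_x\le F_x/\kappa$ give
\begin{equation}\label{eq:G}
\|G\|_x\le K\{e_\mu(x)+e_v(x)\}+\beta_k .
\end{equation}
Lemma \ref{lem:dose} also gives $\mu=P(\hat v)+P'(\hat v)(v-\hat v)+\varepsilon$ with $|\varepsilon|\le K(v-\hat v)^2+\beta_k$. By the reproducing identity, $\psi(x)=P(0)=\hat M_x(0)+\int\hat g\,G(\hat v)\,d\hat F_x$. Therefore, conditionally on the training sample,
\[
\EE(\hat\phi\mid x)-\psi(x)
=\int\hat g\,G(\hat v)\,d(F_x-\hat F_x)+\int\hat g\,G'(\hat v)(v-\hat v)\,dF_x+\int\hat g\,\varepsilon\,dF_x .
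\]
By Lemma \ref{lem:norm}, the three terms are at most
\[
Kk^3\rho^k\|G\|_xe_F(x),\qquad Kk^5\rho^k\|G\|_xe_v(x),\qquad Kk^2\rho^k\{e_v(x)^2+\beta_k\}.
\]
Insert \eqref{eq:G}, use $e_v(x),e_F(x)\le1$, and average over $x$ with the Cauchy--Schwarz inequality. This gives the stated bound.

Finally, $k^5\rho^k=\exp\{O(\log n/\log\log n)\}$, so the product term contributes $o(n^{-1/2})$. If $k<T$, then $k=k_n$. Since $\log(k_n/K)=\log\log n-O(\log\log\log n)$,
\begin{equation}\label{eq:kn}
\sqrt n\,(K/k_n)^{k_n}\le\exp\big\{-\log n/(4\sqrt{\log\log n})\big\}.
\end{equation}
Hence $k^5\rho^k\beta_k=o(n^{-1/2})$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inf}]
The error bound follows from Theorem \ref{thm:rem} and $\PP(\mathcal E^c)\le n^{-1/2}$. Now condition on a training sample in $\mathcal E$, and let $\sigma^2=\VV(\hat\phi)$. Given $(Z,X,C)$, only the term $\hat gRh(Y)$ in \eqref{eq:phi} is random. Since $\int\hat g\,d\hat F_x=1$,
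\[
\sigma^2\ge\kappa\,\EE(\hat g^2\pi)\ge c\,\EE\int\hat g^2\,d\hat F_X\ge c .
\]
The summands are independent and bounded by $n^{o(1)}$. The Berry--Esseen theorem gives uniform asymptotic normality about their mean, and Chebyshev's inequality gives $\hat\sigma/\sigma\to1$ uniformly in probability. The bias is $o(n^{-1/2})$, so it is negligible.
\end{proof}

\section{Proofs of Corollary \ref{cor:id}(iii) and Theorem \ref{thm:minimax}}

\subsection{A Pair of Laws}

Take deterministic paths $b^{(0)},\dots,b^{(k)}$ with values in $[\lambda,\Lambda]$, and real numbers $\nu_j$ with $\sum_j|\nu_j|\le1$. Let a subject have path $b^{(j)}$ with probability $\alpha_j\ge|\nu_j|$. Let $Y=h(Y)$ be binary and recorded only on completion. Define two laws by
\[
\PP_\pm(Y=1\mid\text{path }j)=\frac12\pm\frac{\nu_j}{4\alpha_j},
\]
with $0/0=0$. Write $\pi_j(z)$ for the completion probability of path $j$ under the instrument value, or assignment sequence, $z$. Put $\Delta(z)=\sum_j\nu_j\pi_j(z)$.

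\begin{lemma}\label{lem:pair}
We have $\psi_+-\psi_-=\frac12\sum_j\nu_j$. If $\Delta(Z)=0$ almost surely, the two observed laws coincide. Suppose instead that $\EE\Delta(Z)^2\le1/n$ with instruments independent and identically distributed across subjects, or that $\sup_z\Delta(z)^2\le1/n$ with an arbitrary design. Then every estimator has mean absolute error at least $c|\sum_j\nu_j|$ under one of the two laws.
\end{lemma}

\begin{proof}
The first claim is immediate. Given the recorded past, assignments and dropouts have the same conditional law under $\PP_+$ and $\PP_-$. For a subject who completes under $z$, the outcome is Bernoulli with mean $\frac12\pm\Delta(z)/\{4\pi(z)\}\in[\frac14,\frac34]$, where $\pi(z)=\sum_j\alpha_j\pi_j(z)\ge c$. The Kullback--Leibler divergence between these Bernoulli laws is at most $K\Delta(z)^2$. By the chain rule, the divergence $\mathrm{KL}$ between the two samples is zero if $\Delta=0$, and at most $K$ in the other cases. Le Cam's two-point bound \citep[Theorem 2.2]{tsybakov2009} gives $\max_\pm\EE_\pm|\tilde\psi-\psi_\pm|\ge\frac18|\psi_+-\psi_-|e^{-\mathrm{KL}}$.
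\end{proof}

\subsection{A Construction for Baseline Instruments}

Let $k\le T$ be any positive integer. Put $\theta=\lfloor T/k\rfloor/T$, or $\theta=1/k$ if $T=\infty$, so that $1/(2k)\le\theta\le1/k$. Let $b^{(j)}_t=\Lambda$ for $t\le j\theta$, and $b^{(j)}_t=\lambda$ afterwards. At dose $w$, path $j$ completes with probability $S^{(0)}(w)\{1-y(w)\}^j$. Here $S^{(0)}(w)\in(0,1]$ is the completion probability of path $0$, and
\[
y(w)=1-e^{-\theta H(w)},\qquad H(w)=\int_\lambda^\Lambda\frac{w\,db}{1-wb/T}.
\]
Since $1/T\le1/k$, on $[0,\bar r]$ we have
\begin{equation}\label{eq:y}
y(w)=\theta(\Lambda-\lambda)\,w\,e^{O(1/k)},\qquad y'(w)\ge c/k .
\end{equation}
Let $p(y)=A\prod_{i=1}^k(y_i-y)$ with $A>0$ and all $y_i\in[0,1]$. Write $p(1-u)=\sum_jc_ju^j$, so that $\sum_j|c_j|\le2^kA$. For any $\Gamma\ge2^kA$, the choice $\nu_j=c_j/\Gamma$ is admissible and gives
\begin{equation}\label{eq:choice}
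\Delta(z)=S^{(0)}\{a(z)\}\,p[y\{a(z)\}]/\Gamma,\qquad \sum_j\nu_j=p(0)/\Gamma .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:id}(iii)]
Let the doses be $a_1,\dots,a_J$. Take $k=J$, $A=1$, $y_i=y(a_i)$ and $\Gamma=2^J$. By \eqref{eq:y} and \eqref{eq:choice}, $\Delta=0$ and $\sum_j\nu_j\ge(c/J)^J$. Apply Lemma \ref{lem:pair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(i) Use the construction with degree $k'=\min(T,\lfloor\ell_n\rfloor)$. Let $p$ be the Chebyshev polynomial of $[y(1),y(r)]$, with its sign chosen so that $p(0)>0$. By \eqref{eq:y}, for large $n$,
\[
2^{k'}A\le(Kk')^{k'}\le(\log n)^{\ell_n}=\sqrt n .
\]
So we may take $\Gamma=\sqrt n$, and then $|\Delta|\le n^{-1/2}$. Also $y(r)/y(1)\le re^{K/k'}$, so \eqref{eq:cheb} gives
\[
p(0)\ge\tfrac12\varrho(re^{K/k'})^{k'}\ge c\rho^{k'} .
\]
Lemma \ref{lem:pair} proves the bound for estimators.

For intervals, multiply all $\nu_j$ by a constant so small that, by Pinsker's inequality, the two samples are within $0.4$ in total variation. A valid $95\%$ interval then contains both $\psi_+$ and $\psi_-$ with $\PP_+$-probability at least $1/2$. Its expected length is therefore at least $|\psi_+-\psi_-|/2$.

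(ii) The lower bound is (i) with $a(z)=1+(r-1)z$. For the upper bound we check the conditions of Corollary \ref{cor:inf}. Assumption \ref{a:rich} holds because $\PP\{a(Z)\in I\}\ge|I|/L$. Take $\hat F=F$, and let $\hat\mu$ and $\hat v$ be the averages of $Rh(Y)$ and $D$ within $\lceil n^{1/3}\rceil$ equal bins. Both $\mu$ and $v$ are $\Lambda L$-Lipschitz, and $D\le\log n$. By Chernoff's and Hoeffding's inequalities and a union bound, the following hold with probability at least $1-1/n$: every bin has at least $cn^{2/3}$ observations, and both uniform errors are at most $Kn^{-1/3}(\log n)^{3/2}$. Assumption \ref{a:nuis} thus holds with $\gamma=1/7$.
\end{proof}

\section{Proof of Theorem \ref{thm:seq}}

\begin{proof}[Proof of (i)]
Let $m(w)=\EE\{h(Y)S_1(w)\}$ and $\delta_t=(r_t-\hat r_t)/(\hat r_t-1)$. Condition on the first half of the sample. Given $\Theta=\theta$ and $U$, a subject in the second half has hazard
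\[
\Big\{1+(r_t-1)\frac{\theta-1}{\hat r_t-1}\Big\}\frac{b_t}T=\{\theta+(\theta-1)\delta_t\}\frac{b_t}T .
\]
Let $\tilde m(\theta)$ be the resulting mean of $Rh(Y)$. Both $\theta$ and $\theta+(\theta-1)\delta_t$ lie in $[1,\bar r]$. So all factors of the completion probability stay in $[0,1]$ along the segment between them, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big|\tilde m(\theta)-m(\theta)+\frac1T\sum_tw_t(\theta)\delta_t\Big|\le\frac KT\sum_t\delta_t^2 .
\end{equation}
Here $w_t(\theta)=(\theta-1)\EE\{h(Y)b_t\prod_{s\ne t}(1-\theta b_s/T)\}$ is deterministic and bounded.

In the first half, $p_{tz}\ge c/T$ and $p_{t1}=r_tp_{t0}$. Put $\eta_{tz}=N_{tz}/\EE N_{tz}-1$ and $\eta_t=|\eta_{t0}|+|\eta_{t1}|$, so that $\EE\eta_t^2\le KT/n$. Let $\xi_t=r_t(\eta_{t0}-\eta_{t1})/(r_t-1)$. We claim that
\begin{equation}\label{eq:delta}
|\delta_t|\le K\eta_t,\qquad |\delta_t-\xi_t|\le K\eta_t^2\log n .
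\end{equation}
Before truncation, $\hat r_t$ equals $r_t(1+\eta_{t1})/(1+\eta_{t0})$, and truncation moves it towards $r_t$. This gives the first bound for $\eta_t\le1/2$. For larger $\eta_t$ it holds because $\delta_t$ is bounded. If $\eta_t\le c/\log n$, no truncation occurs, and the second bound follows by Taylor expansion. Otherwise it follows from $|\delta_t|+|\xi_t|\le K\eta_t$.

Each subject contributes to at most one count $N_{tz}$, and $1/(Tp_{tz})\le K$. Hence $T^{-1}\sum_tw_t(\theta)\xi_t$ is a centered average of independent bounded variables, and its mean absolute value is at most $Kn^{-1/2}$. With \eqref{eq:taylor} and \eqref{eq:delta}, this gives
\[
\sup_\theta\EE|\tilde m(\theta)-m(\theta)|\le K(n^{-1/2}+T\log n/n).
\]
The argument of Lemma \ref{lem:norm}, applied to the uniform law on $[1,r_*]$, gives $\|g\|_\infty\le Kk_n^2\rho^{k_n}$ on that interval. By the derivative bound in the proof of Theorem \ref{thm:bounds}, $m$ differs on $[0,r]$ from its Taylor polynomial of degree $k_n$ by at most $(r\Lambda)^{k_n+1}/(k_n+1)!$. By \eqref{eq:kn} this is at most $n^{-1/2}$. Hence $|\EE\{g(\Theta)m(\Theta)\}-\psi|\le\|g\|_\infty n^{-1/2}$. The sampling error of the second half is at most $\|g\|_\infty N^{-1/2}$. Adding the three errors proves (i).
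\end{proof}

For the lower bounds, set $r_t=r$ and use constant paths $b^{(j)}_t\equiv B_j\in[\lambda,\Lambda]$ in Lemma \ref{lem:pair}. Let $\nabla$ be the forward difference with step $\delta$. For smooth $f$, recall that $\nabla^if(y)=\delta^if^{(i)}(\zeta)$ for some $\zeta\in[y,y+i\delta]$.

\begin{proof}[Proof of (ii)]
Let $k=\lfloor\ell_n\rfloor$ and $\alpha=1/(r-1)$. Suppose that a fraction $f$ of a subject's assignments equal one. The path $B$ then completes with probability $e^{-fy}/\Phi(y)$, where
\[
y=T\log\frac{1-B/T}{1-rB/T},\qquad \Phi(y)=(1-B/T)^{-T}=\{1+\alpha(1-e^{-y/T})\}^T .
\]
On $[\lambda,\Lambda]$ the map $B\mapsto y$ is positive and bounded, with derivative at least $r-1$. So we can choose the $B_j$ to give $y_j=y_0+j\delta$, with $\delta=(r-1)(\Lambda-\lambda)/k$.

Let $p(u)=\sum_jc_ju^j$ be the Chebyshev polynomial of $[e^{-\delta},1]$ with positive leading coefficient, and put $\nu_j=c_j\Phi(y_j)/\sqrt n$. Then $\sum_j|\nu_j|\le(Kk)^k/\sqrt n\le1$. For every assignment sequence,
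\[
|\Delta|=e^{-fy_0}|p(e^{-f\delta})|/\sqrt n\le n^{-1/2}.
\]
It remains to bound $\sum_j\nu_j$ from below. Write $p(1+s)=\sum_id_is^i$. All $d_i$ are nonnegative, because the roots of $p$ are real and at most one. Also
\[
\sqrt n\sum_j\nu_j=\sum_{i=0}^kd_i\,\nabla^i\Phi(y_0).
\]
For complex $|y|\le Kk$ we have $\Phi(y)=e^{\alpha y}\{1+O(k^2/T)\}$. Let $\zeta\in[y_0,y_k]$ and $1\le i\le k$. Cauchy's inequality on the circle of radius $i/\alpha$ about $\zeta$ gives
\[
|\Phi^{(i)}(\zeta)-\alpha^ie^{\alpha\zeta}|\le K\,i!\,(\alpha/i)^ie^{\alpha\zeta+i}\,k^2/T\le K\alpha^ie^{\alpha\zeta}k^{5/2}/T .
\]
Since $T\ge(\log n)^3$ and $\Phi(\zeta)\ge1$, it follows that $\Phi^{(i)}(\zeta)\ge\alpha^i/2$ for $0\le i\le k$. Therefore
\[
\sqrt n\sum_j\nu_j\ge\tfrac12\,p(1+\alpha\delta)
=\tfrac12\,\Ch_k\Big(1+\frac{2\alpha\delta}{1-e^{-\delta}}\Big)
\ge\tfrac12\,\Ch_k\Big(\frac{r+1}{r-1}\Big)\ge\tfrac14\rho^k .
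\]
Lemma \ref{lem:pair} completes the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
We may reveal each subject's whole sequence of tosses, since this only adds information. Let $\varepsilon_t=2Z_t-1$, $\bar a=(r+1)/2$ and $\sigma=(r-1)/(r+1)$, so that $r^{Z_t}=\bar a(1+\sigma\varepsilon_t)$. With $s=\bar aB/(1-\bar aB/T)$, the path $B$ completes with probability
\[
(1+s/T)^{-T}\prod_t(1-\sigma s\varepsilon_t/T).
\]
On $[\lambda,\Lambda]$ the map $B\mapsto s$ is positive and bounded, with derivative at least one. For any $k\le T$, choose the $B_j$ to give $s_j=s_0+j\delta$ with $\delta=(\Lambda-\lambda)/k$, and put
\[
\nu_j=2^{-k}e^{-s_k}(-1)^{k-j}\binom kj(1+s_j/T)^T .
\]
Then $\sum_j|\nu_j|\le1$. The sum $\sum_j\nu_j$ is a multiple of a $k$th difference of $(1+s/T)^T$, so
\[
\sum_j\nu_j\ge2^{-k}e^{-s_k}\delta^k\prod_{i<k}(1-i/T)\ge2^{-k}e^{-s_k}\delta^k\,k!/k^k\ge(c/k)^k .
\]
Expand $\Delta$ in the orthonormal functions $\prod_{t\in A}\varepsilon_t$, $A\subset\TT$. The coefficient of a set of size $i$ is $2^{-k}e^{-s_k}(-\sigma/T)^i$ times the $k$th difference of $s\mapsto s^i$ at $s_0$. It vanishes for $i<k$, and its modulus is at most $(s_k/T)^i$ otherwise. Hence
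\[
\EE\Delta^2\le\sum_{i\ge k}\binom Ti(s_k/T)^{2i}\le\sum_{i\ge k}\frac{(s_k^2/T)^i}{i!}\le\Big(\frac K{Tk}\Big)^k .
\]
By Lemma \ref{lem:pair}, the error is at least $(c/k)^k$ whenever $k\le T$ and $(Tk/K)^k\ge n$.

If $T\ge n^\epsilon$, the constant $k=\lceil1/\epsilon\rceil+1$ qualifies for large $n$. If $T\ge(\log n)^q$, then for each fixed $\eta>0$ the value $k=\lceil(1+\eta)\log n/\{(1+q)\log\log n\}\rceil$ qualifies for large $n$. It gives the lower bound $n^{-(1+\eta)/(1+q)-o(1)}$, and $\eta$ is arbitrary.
\end{proof}

\end{document}
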